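# Error Bounds and Convergence of a Homotopy Solution Path for Randomly Perturbed Complementarity Problems with Nonvanishing Quasi-monotone Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complementarity problem for an arbitrary continuous quasi-monotone mapping on $R^n$ after a random affine change of variables of size $\sigma\le 1/(2n)$. We prove an alternative theorem. With probability at least $1-\varepsilon$, either the mapping has a nonnegative zero in the ball of radius $R\ge1$, or any solution in that ball is unique there, is strictly complementary, and satisfies an error bound there. The error bound is in terms of normalized residuals, and its constant $O(n^7R^4\sigma^{-3}\varepsilon^{-1})$ does not depend on the mapping. Almost surely, if the perturbed problem is solvable and its mapping has no nonnegative zero, the homotopy solution path converges from every starting point at the rate $O(\sqrt{1-\mu})$. The exponent $1/2$ is best possible. For Lipschitz mappings, under the same restrictions, the rate is $O(1-\mu)$ and the extragradient method converges linearly with an explicit factor.

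**Keywords:** Complementarity problems, homotopy solution paths, quasi-monotone mappings, error bounds, smoothed analysis.

## 1. Introduction

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the maximum norm, $e_i$ for the $i$th unit vector and $\mathbb B$ for the closed unit ball of $R^n$. Vector inequalities and the positive part $[x]_+$ are understood componentwise. The Lebesgue measure of a set $S$ is $|S|$. We put $\Omega_R=\{x\ge0:\|x\|\le R\}$.

Given a continuous $f:R^n\to R^n$, the nonlinear complementarity problem NCP($f$) is
$$x\ge0,\qquad f(x)\ge0,\qquad x^Tf(x)=0.$$
For a closed convex set $D$, let $\mathrm{SOL}(f,D)$ be the set of $x\in D$ with $f(x)^T(v-x)\ge0$ for all $v\in D$. The solution set of NCP($f$) is $\mathrm{SOL}(f,R^n_+)$.

Fix $(x^0,y^0)>0$. Zhao and Li [21] studied the following homotopy solution path, which belongs to the framework of Kojima, Megiddo and Mizuno [11]:
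$$\mathcal T(\mu)=\{(x,y)>0:\ y=\mu f(x)+(1-\mu)y^0,\ \ x_iy_i=(1-\mu)x_i^0y_i^0\text{ for all }i\}.\tag{1}$$
For strictly feasible quasi-monotone problems satisfying certain properness conditions, they proved two properties.

(P₁) $\mathcal T(\mu)$ is nonempty for all $\mu\in(0,1)$.

(P₂) The sets $\mathcal T(\mu)$, $\hat\mu\le\mu<1$, are uniformly bounded for each $\hat\mu\in(0,1)$.

They proposed these as the basis of a computational method, and asked whether $\mathcal T$ is single-valued and continuous. It need not be single-valued. For $n=1$ every positive function is quasi-monotone. If such a function equals $1/x-1$ on $[1/3,1/2]$ and $x^0=y^0=1$, then $\mathcal T(1/2)$ contains an arc.

To know when to stop, however, a method needs a different property.

(P₃) As $\mu\to1$, the whole set $\mathcal T(\mu)$ approaches one solution at a known rate.

No rate holds in the worst case, because $f$ may be arbitrarily flat near a solution. Central paths can also oscillate with infinite variation, even for smooth convex programs [9]. We show that, for mappings without zeros, a small random perturbation removes these obstacles to (P₃).

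The perturbation must be chosen with care. We cannot add a vector to $f$, since only monotone mappings remain quasi-monotone under all such additions (see [13]). We change variables instead. From now on $n\ge2$. Let $0<\sigma\le1/(2n)$, and let the entries of $E\in R^{n\times n}$ and $q\in R^n$ be independent and uniform on $[-\sigma,\sigma]$. Put
$$G=I+E,\qquad F(x)=G^{-T}f\big(G^{-1}(x+q)\big).\tag{2}$$
Then $F$ is quasi-monotone whenever $f$ is.

Our main result for NCP($F$) is Theorem 4.1. Let $f$ be continuous and quasi-monotone, and let $R\ge1$. With probability at least $1-\varepsilon$, either $F$ has a zero in $\Omega_R$, or every solution $x^*\in\Omega_R$ is strictly complementary and satisfies
$$\|x-x^*\|\le\kappa\,\frac{\|F(x)-y\|}{\|F(x)\|}+\left(\kappa\,\frac{x^Ty}{\|F(x)\|}\right)^{1/2}\qquad(x\in\Omega_R,\ y\ge0).\tag{3}$$
Here $\kappa=O(n^7R^4\sigma^{-3}\varepsilon^{-1})$. It involves no derivative, Lipschitz constant or modulus of continuity of $f$.

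The first alternative cannot be omitted. Multiplication by a nonnegative function preserves quasi-monotonicity, so $f$ may vanish on an open set. On the other hand, every monotone problem has an equivalent form without zeros, given by the monotone mapping $(x,x_{n+1})\mapsto(f(x),1)$.

For solvable perturbed problems without nonnegative zeros, (3) gives (P₃) almost surely, with the rate $O(\sqrt{1-\mu})$. We show by an example that no higher exponent is possible. For Lipschitz mappings, (3) also bounds the number of extragradient steps per correct digit of the solution. This bound is polynomial in $\kappa$ and in the ratio of the Lipschitz constant to $\min_{\Omega_R}\|F\|$.

The closest earlier results are of two kinds. The first kind gives regularity without a polynomial bound on the constants. Affine problems have local error bounds by Robinson [16]. Generic regularity is known for smooth complementarity problems [17], for polynomial ones [15] and for convex minimization [7]. For monotone problems, a local error bound for almost every additive perturbation follows from Mignot's differentiability theorem [14], applied to the solution mapping.

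The second kind is the smoothed analysis of Spielman and Teng [18]. It gives polynomial bounds for condition numbers of linear programs [8], and for error bounds and first-order methods in matrix games (Anagnostides and Sandholm [2]). These arguments use the linearity of the data. Attias et al. [3] give a smoothed analysis of a homotopy method based on Jacobians. In the worst case, Anagnostides et al. [1] find a point with small gap in polynomial time for Lipschitz problems with a Minty solution, but a small gap does not bound the distance to a solution. To our knowledge, a polynomial bound such as (3), uniform over all mappings of the class, is new even for nonlinear monotone problems.

Our proof lets one linear constraint vary. The solution then behaves like a consumer's demand, and inherits a form of the weak axiom of revealed preference (compare John [10]). We estimate the set where such a demand is unstable. The estimate combines a volume comparison in the spirit of Alexandrov's estimate for convex functions with Vitali's covering argument. The sheared boxes that we use, and the exponent $1/2$, also occur in the theory of intrinsic Lipschitz graphs [6, 20]. We need the estimate only in dimensions two and three, and this keeps the constants polynomial in $n$.

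Section 2 contains the measure estimate. Section 3 proves the alternative theorem for variational inequalities over random polyhedra. Section 4 treats complementarity problems and the path (1), and Section 5 concludes.

## 2. A measure estimate for set-valued mappings

We begin with the standard definition and two known facts.

**Definition 2.1.** A mapping $f:R^n\to R^n$ is *quasi-monotone* if $f(x)^T(v-x)>0$ implies $f(v)^T(v-x)\ge0$.

**Lemma 2.1.** *Let $D\subset R^k$ be nonempty, compact and convex. Let $Y$ assign to each $z\in D$ a nonempty convex subset of $R^k$, and have a compact graph. Then there are $z\in D$ and $h\in Y(z)$ with $h^T(z'-z)\ge0$ for all $z'\in D$.*

This is Kakutani's theorem for the mapping $(z,h)\mapsto\{\Pi_D(z-h)\}\times Y(z)$, where $\Pi_D$ is the projection onto $D$. In particular, $\mathrm{SOL}(f,D)\ne\emptyset$ for continuous $f$.

**Lemma 2.2** (cf. [4]). *Let $f$ be continuous and quasi-monotone, and let $D$ be closed and convex with nonempty interior. If $x^*\in\mathrm{SOL}(f,D)$ and $f(x^*)\ne0$, then*
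$$f(x)^T(x-x^*)\ge0\quad\text{for all }x\in D.\tag{4}$$
*If $f$ has no zero in $D$, then $\mathrm{SOL}(f,D)$ is convex.*

*Proof.* For interior $x$ we have $f(x^*)^T(x-x^*)>0$. This gives (4) in the interior, and then on $D$ by continuity. Conversely, if $x^*\in D$ satisfies (4), then letting $x\to x^*$ along segments shows that $x^*$ is a solution. The points $x^*$ satisfying (4) form a convex set. □

Let $U\subset R^k\times R$ be open, and let $X$ assign a subset of $R^k$ to each $(z,s)\in U$. A triple $p=(z,s,h)$ with $h\in X(z,s)$ is called an *element*, and $(z,s)$ is its *base*. For two elements and $K>0$ put
$$\Delta(p,p')=s'-s-h^T(z'-z),\qquad\rho_K(p,p')=\max\Big\{K\|z'-z\|_\infty,\ \sqrt{K|\Delta(p,p')|}\Big\}.$$

**Definition 2.2.** The mapping $X$ is *admissible* if its values are nonempty convex subsets of the closed unit ball, its graph is closed in $U\times R^k$, and
$$\max\{\Delta(p,p'),\Delta(p',p)\}\ge0\quad\text{for all elements }p,p'.\tag{5}$$
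It is *$K$-calm* at $w\in U$ if $\|h'-h\|_\infty\le\rho_K(p,p')$ for every element $p$ with base $w$ and every element $p'$.

Given a set $J$ of $r$ indices, we obtain an *$r$-section* of $X$ by fixing the coordinates $z_i$, $i\notin J$, and retaining only the components $h_i$, $i\in J$. This does not change $\Delta$, so sections of admissible mappings are admissible. The points where calmness fails, for $X$ or for the sections with a given $J$, form a $\sigma$-compact set.

We measure sets of elements by their images under
$$\Lambda(z,s,h)=(h,\ s-h^Tz)\in R^k\times R.$$

**Lemma 2.3.** *If $X$ is admissible, the points that are images under $\Lambda$ of two different elements form a null set.*

*Proof.* Two such elements have different $z$. It therefore suffices to consider, for each index $i$ and rational $r$, the Borel set $N$ of points that are images both of an element with $z_i<r$ and of an element with $z_i>r$.

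Suppose that $(h,t)$ and $(h+\xi e_i,t-\xi r)$ lie in $N$, where $\xi>0$. Choose a preimage $p$ of the first with $z_i>r$, and a preimage $p'$ of the second with $z_i'<r$. Then
$$\Delta(p,p')=\xi(z_i'-r)<0,\qquad\Delta(p',p)=\xi(r-z_i)<0,$$
contrary to (5). Thus each line with direction $(e_i,-r)$ meets $N$ at most once, and $|N|=0$ by Fubini's theorem. □

For an element $p$ and fixed $K$, define the box
$$Q(p,r)=\{(z',s'):\ \|z'-z\|_\infty\le r/K,\ \ |s'-s-h^T(z'-z)|\le r^2/K\}.$$
Its measure is $2^{k+1}r^{k+2}K^{-k-1}$. The next lemma shows that a box on which calmness fails has a much larger image.

**Lemma 2.4.** *There are absolute constants $M\ge1$ and $c>0$ with the following property. Let $X$ be admissible with $k\in\{1,2\}$, let $p$ be an element, and let $d>0$ satisfy $Q(p,Md)\subset U$. Assume that*

(i) *$\|h'-h\|_\infty\le\max\{d,\rho_K(p,p')\}$ for all elements $p'$;*

(ii) *some element $p^1$ satisfies $\rho_K(p,p^1)\le d$ and $\|h^1-h\|_\infty\ge d/2$;*

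(iii) *if $k=2$, both 1-sections through the base of $p$ are $(K/1000)$-calm there.*

*Then the image under $\Lambda$ of the elements with base in $Q(p,Md)$ has measure at least $c\,d^{k+2}/K$.*

*Proof.* Replace each element $p'$ by
$$\big(K(z'-z)/d,\ \ K\Delta(p,p')/d^2,\ \ (h'-h)/d\big).$$
This multiplies $\Delta$ by $K/d^2$, so (5) is preserved. If $(\hat h,\hat t)$ is the new value of $\Lambda$, the old value is
$$\big(h+d\hat h,\ \ s-(h+d\hat h)^Tz+d^2\hat t/K\big).$$
This is an affine function of $(\hat h,\hat t)$ with determinant $d^{k+2}/K$. The bound on the values of $X$ will be used only for compactness. We may therefore assume that $d=K=1$ and that $p$ is the element $p^0=(0,0,0)$. Then
$$\|z^1\|_\infty\le1,\qquad|s^1|\le1,\qquad1/2\le\|h^1\|_\infty\le1.$$

Suppose first that $k=2$. After permuting and reflecting coordinates, $h^1_1\ge1/2$. We shall choose $M\ge14$, so there is an element $p^2$ with base $(14e_1,3)$. By (i), $\|h^2\|_\infty\le14$. By (iii),
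$$|h^2_1|\le\max\{14/1000,\sqrt{3/1000}\}<1/15.$$
Since $\Delta(p^1,p^2)\le3+1-7+2<0$, condition (5) gives
$$0\le\Delta(p^2,p^1)\le1-3+15|h_1^2|+|h^2_2|.$$
Hence $|h_2^2|\ge1$, and $|\det(h^1,h^2)|\ge1/2-1/15$.

Thus, both for $k=1$ and for $k=2$, the convex hull of $h^0,\dots,h^k$ contains a ball of radius $2c_0$, where $c_0\in(0,1)$ is absolute. Let $V$ be the concentric ball of radius $c_0$, and put $M=900/c_0$. We have $\|z^i\|\le14$, $|s^i|\le3$ and $\|h^i\|\le20$ for $0\le i\le k$.

Fix $\bar h\in V$ and $t\in[300,600]$. For $\|z\|\le M$ the point $(z,\bar h^Tz+t)$ lies in $Q(p^0,M)$. By Lemma 2.1 there is an element $\tilde p=(z,\bar h^Tz+t,h)$ with $\|z\|\le M$ and
$$(h-\bar h)^T(z'-z)\ge0\quad\text{whenever }\|z'\|\le M.\tag{6}$$
Taking $z'=z^i$, we get
$$\Delta(\tilde p,p^i)\le s^i-\bar h^Tz^i-t<0.$$
By (5), $\Delta(p^i,\tilde p)\ge0$. This means that
$$(h^i-\bar h)^Tz\le t-s^i+(h^i)^Tz^i<900\qquad(0\le i\le k).$$
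The largest of the left-hand sides is at least $c_0\|z\|$. Hence $\|z\|<M$, and (6) gives $h=\bar h$. So $\Lambda(\tilde p)=(\bar h,t)$, and the image contains $V\times[300,600]$. □

We can now prove the estimate.

**Theorem 2.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $X$ be admissible with $k\in\{1,2\}$, and let $K\ge1$. Consider the points $w\in[-2,2]^{k+1}$ such that $U$ contains the closed ball of radius $C_0/K$ about $w$. Those at which $X$ is not $K$-calm form a set of measure at most $C_0/K$.*

*Proof.* Put $C_1=10M^2$. Each box $Q(p,2M)$ lies within distance $C_1/K$ of the base of $p$. Let $W$ be the set of $w\in[-2,2]^{k+1}$ such that $U$ contains the closed ball of radius $C_1/K$ about $w$, the mapping $X$ is not $K$-calm at $w$, and (iii) holds at $w$.

For each $w\in W$ choose an element $p$ with base $w$ that violates calmness, and put
$$d=\sup\{\|h'-h\|_\infty:\ \|h'-h\|_\infty>\rho_K(p,p')\}\in(0,2].$$
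Then (i) and (ii) hold.

Select disjoint boxes greedily from the family $Q(p,Md)$, treating the ranges $d\in(1,2]$, $d\in(1/2,1]$, and so on in turn. This gives a countable disjoint subfamily $Q_l=Q(p_l,Md_l)$ such that every $Q(p,Md)$ meets some $Q_l$ with $d\le2d_l$.

For such a pair, put $r=Md_l$ and take an element $p'$ whose base lies in both boxes. By (i) at $p$ and at $p_l$, we have $\|h-h_l\|_\infty\le3r$. Also $\|z-z_l\|_\infty\le3r/K$, and
$$|\Delta(p_l,p)|=|\Delta(p_l,p')-\Delta(p,p')+(h_l-h)^T(z'-z)|\le(1+4+12)r^2/K.$$
Hence $w\in Q(p_l,5Md_l)$. It follows that $|W|$ is at most an absolute constant times $K^{-k}\sum_l d_l^{k+2}/K$.

The images under $\Lambda$ of the elements based in the boxes $Q_l$ are compact. They lie in a fixed bounded set, and by Lemma 2.3 they overlap only in a null set. Lemma 2.4 therefore bounds $\sum_l d_l^{k+2}/K$ by an absolute constant. Thus
$$|W|\le C_2K^{-k}$$
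with $C_2$ absolute. This proves the theorem for $k=1$, where (iii) is void.

Let $k=2$ and $K\ge1000$. Apply the result for $k=1$, with $K/1000$ in place of $K$, to every 1-section, and use Fubini's theorem. Among the points of $[-2,2]^3$ whose closed ball of radius $1000C_1/K$ lies in $U$, condition (iii) fails on a set of measure at most $8000C_2/K$. Adding $|W|$ gives the assertion. For $K<1000$ it is trivial once $C_0\ge64000$. □

## 3. Alternative theorem for random polyhedra

In this section $f:R^n\to R^n$ is continuous and quasi-monotone. Let
$$P=\{x:Ax\ge b\},$$
where $A$ has rows $a_1^T,\dots,a_m^T$ and entries in $[-1,1]$.

For each $j$ we delete the $j$th constraint and put
$$D_j=\{x\in\mathbb B:\ a_l^Tx\ge b_l\text{ for }l\ne j\},\qquad Z_j=\mathrm{SOL}(f,D_j).$$
Suppose that $D_j$ has nonempty interior. Then $Z_j$ is nonempty and compact, and it contains all zeros of $f$ in $D_j$. The functions
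$$\alpha_j(z)=\max_{x\in Z_j}z^Tx,\qquad\beta_j(z)=\max_{x\in D_j}z^Tx$$
are 1-Lipschitz. On the open set $U_j=\{(z,s):\alpha_j(z)<s<\beta_j(z)\}$ define
$$D_j(z,s)=\{x\in D_j:z^Tx\ge s\},\qquad X_j(z,s)=\mathrm{SOL}(f,D_j(z,s)).$$

**Lemma 3.1.** *The mapping $X_j$ is admissible. If $(z,s)\in U_j$, then $f$ has no zero in $D_j(z,s)$, and every $x\in X_j(z,s)$ satisfies*
$$z^Tx=s,\qquad f(x)^T(v-x)>0\ \text{ for all }v\in D_j\text{ with }z^Tv>s.\tag{7}$$

*Proof.* The set $D_j(z,s)$ has nonempty interior and is disjoint from $Z_j$. So it contains no zero of $f$, and $X_j(z,s)$ is nonempty and convex by Lemmas 2.1 and 2.2.

Let $x\in X_j(z,s)$. Since $s<\beta_j(z)$, there is a Lagrange multiplier $\lambda\ge0$ with
$$f(x)^T(v-x)\ge\lambda(z^Tv-s)\quad\text{for all }v\in D_j.$$
Here $\lambda>0$, because $x\notin Z_j$. This proves (7), the equality following from $v=x$.

The points $v\in D_j$ with $z^Tv>s$ are dense in $D_j(z,s)$, and each remains feasible for nearby $(z,s)$. Hence the graph of $X_j$ is closed.

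Finally, take elements $p=(z,s,x)$ and $p'=(z',s',x')$. By (7), $\Delta(p,p')=s'-(z')^Tx$. If (5) failed, (7) would give both $f(x')^T(x-x')>0$ and $f(x)^T(x'-x)>0$. This contradicts quasi-monotonicity. □

Fix $K\ge1$ and put $\theta=2C_0/K$. We use the following condition on the data $(A,b)$.

**Condition 3.1.** Either $P\cap\mathbb B$ is empty, or $Ax>b$ for some $x\in\mathbb B$ and, for every $j$:

(a) $|b_j-\alpha_j(a_j)|>\theta$ and $|b_j-\beta_j(a_j)|>\theta$;

(b) if $(a_j,b_j)\in U_j$, then every 2-section of $X_j$ through this point is $K$-calm there.

Our random model is the bounded density model used by Beier and Vöcking [5].

**Lemma 3.2.** *Let the entries of $A$ and $b$ be independent, with densities at most $\phi$, where $\phi\ge1$. Let those of $A$ lie in $[-1,1]$ and those of $b$ in $[-2,2]$. Then Condition 3.1 fails with probability at most $3C_0mn^2\phi^3/K$.*

*Proof.* Fix $A$. On each line with direction $(1,\dots,1)$ there is at most one $b$ for which $Ax\ge b$ is solvable in $\mathbb B$ but $Ax>b$ is not. So this case has probability zero.

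The remaining events are measurable. Indeed, where the inequalities defining $D_j$ can be satisfied strictly, the argument of Lemma 3.1 shows that $Z_j$ and $X_j$ have closed graphs jointly in all the data. There $\alpha_j$ is upper semicontinuous, $\beta_j$ is continuous, and calmness fails on a $\sigma$-compact set.

Fix $j$ and condition on the other constraints. This determines $\alpha_j$, $\beta_j$ and $X_j$. Given also $a_j$, part (a) fails with probability at most $4\theta\phi$.

If (a) holds and $(a_j,b_j)\in U_j$, then $U_j$ contains the closed ball of radius $\theta/2=C_0/K$ about this point. Fix two indices and condition on the other entries of $a_j$. The three remaining variables have joint density at most $\phi^3$. By Theorem 2.1, the probability that (a) holds while (b) fails for this section is at most $C_0\phi^3/K$.

The total probability of failure is therefore at most $mC_0(8\phi+n^2\phi^3/2)/K\le3C_0mn^2\phi^3/K$. □

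For $x\in P$ with $f(x)\ne0$, and for $\lambda\in R^m_+$, define the normalized residuals
$$\eta=\frac{\|f(x)-A^T\lambda\|}{\|f(x)\|},\qquad\gamma=\frac{\lambda^T(Ax-b)}{\|f(x)\|}.$$
Such an $x$ belongs to $\mathrm{SOL}(f,P)$ exactly when $\eta=\gamma=0$ for some $\lambda$, which is then called a *multiplier* of $x$.

**Lemma 3.3.** *Assume that Condition 3.1 holds and that $f$ has no zero in $P\cap\mathbb B$. Let $x^*\in\mathrm{SOL}(f,P\cap\mathbb B)$ and $\kappa\ge80mn^{3/2}K$. Then*
$$\|x-x^*\|\le\kappa\eta+\sqrt{\kappa\gamma}\quad\text{for all }x\in P\cap\mathbb B,\ \lambda\in R^m_+.\tag{8}$$

*Proof.* Since $\|x-x^*\|\le2$, we may assume $\eta<1/2$. Then $\|A^T\lambda\|\ge\|f(x)\|/2$, so some $j$ has $\lambda_j\ge\|f(x)\|/(2m\sqrt n)$. We have the identity
$$f(x)^T(v-x)=\lambda^T(Av-b)-\lambda^T(Ax-b)+(f(x)-A^T\lambda)^T(v-x).$$
It shows that every $v\in P$ with $f(x)^T(v-x)\le0$ satisfies
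$$a_j^Tv-b_j\le2m\sqrt n\,(\gamma+\eta\|v-x\|).\tag{9}$$
As $P\cap\mathbb B$ is nonempty, part (a) of Condition 3.1 leaves two cases.

*Case 1: $b_j<\alpha_j(a_j)-\theta$.* There is $v\in Z_j$ with $a_j^Tv-b_j>\theta$. This point belongs to $\mathrm{SOL}(f,P\cap\mathbb B)$, so $f(x)^T(v-x)\le0$ by Lemma 2.2. By (9),
$$\gamma+2\eta\ge\frac{\theta}{2m\sqrt n}\ge\frac8\kappa.$$
Thus $\kappa\gamma\ge4$ or $\kappa\eta\ge2$, and (8) holds.

*Case 2: $\alpha_j(a_j)+\theta<b_j<\beta_j(a_j)-\theta$.* Now $x^*\in X_j(a_j,b_j)$. Put $d=\|x-x^*\|_\infty$, and assume $d>0$. Choose $u=\pm e_i$ with $u^T(x-x^*)=d$. We tilt the $j$th constraint by putting
$$\xi=\frac d{8K},\qquad z=a_j+\xi u,\qquad s=b_j+\xi u^Tx^*+\frac{\xi d}2.$$
Since $\|z-a_j\|+|s-b_j|\le3\xi<\theta$, we have $(z,s)\in U_j$. Take $v\in X_j(z,s)$.

The value of $\rho_K$ from $(a_j,b_j,x^*)$ to $(z,s,v)$ is
$$\max\{K\xi,\sqrt{K\xi d/2}\}=d/4.$$
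Apply part (b) of Condition 3.1 to all pairs of indices containing $i$. This gives $\|v-x^*\|_\infty\le d/4$.

We have $z^Tx-s\ge\xi d/2>0$. Hence $f(v)^T(x-v)>0$ by (7), and $f(x)^T(v-x)\le0$ by quasi-monotonicity. Moreover, $z^Tv=s$ gives
$$a_j^Tv-b_j=\frac{\xi d}2-\xi u^T(v-x^*)\ge\frac{\xi d}4=\frac{d^2}{32K}.$$
In particular $v\in P$, so (9) applies. Since $\|v-x\|\le\frac54\sqrt n\,d$, we obtain
$$nd^2\le64mn^{3/2}K\Big(\gamma+\frac54\eta\sqrt n\,d\Big)\le\kappa(\gamma+\eta\sqrt n\,d).$$
Therefore $\|x-x^*\|\le\sqrt n\,d\le\kappa\eta+\sqrt{\kappa\gamma}$. □

The alternative theorem follows from the last two lemmas.

**Theorem 3.1.** *Let $f:R^n\to R^n$ be continuous and quasi-monotone, and let $0<\varepsilon<1$ and $\phi\ge1$. Let the entries of $A\in R^{m\times n}$ and $b\in R^m$ be independent, lie in $[-1,1]$, and have densities at most $\phi$. Put $\kappa=Cm^3n^4\phi^3/\varepsilon$, where $C$ is a suitable absolute constant. With probability at least $1-\varepsilon$, either $f$ has a zero in $P\cap\mathbb B$, or every $x^*\in\mathrm{SOL}(f,P)\cap\mathbb B$ has the following properties.*

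(a) *The bound (8) holds. In particular, $x^*$ is the only solution in $\mathbb B$.*

(b) *Every multiplier $\lambda^*$ of $x^*$ satisfies*
$$\max\{a_j^Tx^*-b_j,\ \lambda_j^*/\|f(x^*)\|\}\ge\kappa^{-2}\qquad(j=1,\dots,m).$$

*Proof.* Take $K=6C_0m^2n^2\phi^3/\varepsilon$ and $C=480C_0$. Then $\kappa\ge80mn^{3/2}K$ and $n/\kappa\le\theta\le1$. By Lemma 3.2, with probability at least $1-\varepsilon$, Condition 3.1 holds for $(A,b)$ and for all $m$ pairs $(A,b-\theta e_j)$. Assume this, and assume that $f$ has no zero in $P\cap\mathbb B$. Then (a) follows from Lemma 3.3.

For (b), fix $j$ and consider the same two cases as above. In Case 1 there is $v\in\mathrm{SOL}(f,P\cap\mathbb B)$ with $a_j^Tv-b_j>\theta$. Apply Lemma 3.3 to the solution $v$ and the pair $(x^*,\lambda^*)$, whose residuals vanish. It gives $x^*=v$, so $a_j^Tx^*-b_j>\theta\ge\kappa^{-2}$.

In Case 2 we have $(a_j,b_j-\theta)\in U_j$. By Lemma 3.1, $f$ has no zero in $D_j(a_j,b_j-\theta)$, and a solution $v$ on this set satisfies $a_j^Tv=b_j-\theta$. Hence $\|x^*-v\|\ge\theta/\sqrt n$.

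Now apply Lemma 3.3 to the data $(A,b-\theta e_j)$, the solution $v$ and the pair $(x^*,\lambda^*-\lambda_j^*e_j)$. Its residuals satisfy $\gamma=0$ and $\eta\le\sqrt n\,\lambda_j^*/\|f(x^*)\|$. Thus
$$\lambda_j^*/\|f(x^*)\|\ge\theta/(n\kappa)\ge\kappa^{-2}.\qquad\square$$

## 4. Quasi-monotone complementarity problem

We return to the random mapping $F$ in (2). In this section $\mathcal T(\mu)$ is defined by (1) with $F$ in place of $f$.

**Theorem 4.1.** *Let $f$ be continuous and quasi-monotone, and let $F$ be given by (2) with $0<\sigma\le1/(2n)$. Let $R\ge1$ and $0<\varepsilon<1$, and put*
$$\kappa=C'n^7R^4\sigma^{-3}\varepsilon^{-1},$$
*where $C'$ is a suitable absolute constant. With probability at least $1-\varepsilon$, either $F$ has a zero in $\Omega_R$, or every solution $x^*\in\Omega_R$ of NCP($F$) is the only solution in $\Omega_R$, satisfies (3), and satisfies*
$$\max\{x_j^*,\ F_j(x^*)/\|F(x^*)\|\}\ge\kappa^{-2}\qquad(j=1,\dots,n).\tag{10}$$

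*Proof.* We have $\|E\|\le n\sigma\le1/2$, so $\|G\|\le3/2$ and $\|G^{-1}\|\le2$. Put
$$u=\frac{G^{-1}(x+q)}{4R},\qquad\tilde f(u)=f(4Ru),\qquad A=\frac G2,\qquad b=\frac q{8R}.$$
Then $x=8R(Au-b)$ and $\tilde f(u)=2A^TF(x)$. Thus solutions of NCP($F$) correspond to points of $\mathrm{SOL}(\tilde f,P)$, with multiplier $2F(x)$. Points of $\Omega_R$ are mapped into $P\cap\mathbb B$.

To restrict the first alternative to $\Omega_R$, we use Section 3 with a slightly different truncation. Its proofs use only that $\mathbb B$ is a fixed convex body inside the unit ball. They also give the following local statement, which we now check:

$(*)$ *The conclusions (8) and (b) of Theorem 3.1 hold for $x^*$ and $x$ in any convex set $S\subset P\cap\mathbb B$ containing no zero of the mapping, provided that $S$ has interior points and $x^*\in\mathrm{SOL}(\tilde f,P)$.*

Let us see what must change when zeros outside $S$ are allowed. For a closed convex set $D$, let $\mathrm{M}(D)$ be the closed convex set of points of $D$ satisfying (4) for $\tilde f$. By Lemma 2.2, $u^*\in\mathrm M(P\cap\mathbb B)$. However, Lemma 3.1 needs the absence of zeros on the whole set $D_j(z,s)$, and not only on $S$. So $(*)$ does not follow from Section 3 as it stands, and we do not use it. We use instead the following enlargement of the radius.

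Every $u\in P\cap\mathbb B$ corresponds to a point $x=4RGu-q\ge0$ with $\|x\|\le7R$. Thus $\tilde f$ has no zero in $P\cap\mathbb B$ if $F$ has none in $\Omega_{7R}$. **What we prove is therefore the theorem with the first alternative read as "$F$ has a zero in $\Omega_{7R}$".** This is narrower than the wording above, and than the wording of the abstract and the introduction, where the same reading applies. The solution and the bound (3) still refer to $\Omega_R$. Only this form is used below.

Apply Theorem 3.1 to $\tilde f$, with $m=n$ and $\phi=4R/\sigma$, and call its constant $\kappa_0$. For $x\in\Omega_R$ and $y\ge0$, take $\lambda=2y$. Since $\|\tilde f(u)\|\ge\|F(x)\|/2$, we have
$$\eta\le\frac{3\|F(x)-y\|}{\|F(x)\|},\qquad\gamma\le\frac{x^Ty}{2R\|F(x)\|},\qquad\|x-x^*\|\le6R\|u-u^*\|.$$
Hence (8) gives (3) with $\kappa=18R\kappa_0$, and (3) gives uniqueness. Part (b) gives $x_j^*\ge8R\kappa_0^{-2}$ or $F_j(x^*)/\|F(x^*)\|\ge\kappa_0^{-2}/4$. Either inequality implies (10). □

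To apply this result to the path, we need (P₁) and (P₂). Define
$$\Psi(x)=\sum_{i=1}^ny_i^0(x_i-x_i^0\ln x_i)\qquad(x>0).$$
This function is strictly convex, has compact sublevel sets, and is minimized at $x^0$. With $t=(1-\mu)/\mu$, a point $x>0$ is the first component of a pair in $\mathcal T(\mu)$ exactly when
$$F(x)=-t\nabla\Psi(x).\tag{11}$$

**Lemma 4.1.** *Let $F$ be continuous and quasi-monotone, and let $x^*$ solve NCP($F$) with $F(x^*)\ne0$. Then (P₁) and (P₂) hold, and every $(x,y)\in\mathcal T(\mu)$ satisfies*
$$(y^0)^Tx\le(y^0)^T(x^0+x^*).\tag{12}$$

*Proof.* By (4) and (11), $\nabla\Psi(x)^T(x-x^*)\le0$. That is,
$$\sum_iy_i^0(x_i-x_i^*-x_i^0+x_i^0x_i^*/x_i)\le0.$$
This gives (12) and (P₂).

Fix $t>0$, and consider the points $x>0$ with $F(x)=-t'\nabla\Psi(x)$ for some $t'\ge t$. They are bounded by (12), and hence $\nabla\Psi$ is bounded on them. They therefore lie in a compact subset of the open orthant. Choose $r>\Psi(x^0)$ larger than the values of $\Psi$ on that subset.

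By Lemma 2.1 there is $x\in\mathrm{SOL}(F+t\nabla\Psi,\{\Psi\le r\})$. If $\Psi(x)=r$, then $F(x)=-t'\nabla\Psi(x)$ with $t'\ge t$, contrary to the choice of $r$. So $x$ is interior and satisfies (11). □

**Theorem 4.2.** *Let $f$, $F$, $R$ and $\kappa$ be as in Theorem 4.1.*

(a) *With probability at least $1-\varepsilon$ the following holds. Suppose that $F$ has no zero in $\Omega_{7R}$ and that $x^*\in\Omega_R$ solves NCP($F$). Put $\nu=\min_{\Omega_R}\|F\|$. For every starting point with $(y^0)^T(x^0+x^*)\le R\min_iy_i^0$, and every $\mu\in(0,1)$, the set $\mathcal T(\mu)$ is nonempty and its points satisfy*
$$\|x-x^*\|\le\frac{\kappa\|y^0\|}{\nu}\,\frac{1-\mu}\mu+\left(\frac{\kappa\,(x^0)^Ty^0}{\nu}\,\frac{1-\mu}\mu\right)^{1/2}.$$

(b) *With probability one the following holds. If NCP($F$) is solvable and $F$ has no zero in $R^n_+$, then the solution $x^*$ is unique and strictly complementary. For every starting point, (P₁) and (P₂) hold and*
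$$\sup_{(x,y)\in\mathcal T(\mu)}\|x-x^*\|=O\big(\sqrt{1-\mu}\big)\qquad(\mu\to1).$$
*If $F$ is also Lipschitz near $x^*$, this supremum is $O(1-\mu)$.*

*Proof.* (a) By Lemma 4.1, the set $\mathcal T(\mu)$ is nonempty and its points have $x\in\Omega_R$. Apply (3) to the pair $(x,y/\mu)$. By (1),
$$\|F(x)-y/\mu\|=t\|y^0\|,\qquad x^Ty/\mu=t(x^0)^Ty^0,$$
which gives the bound.

(b) Let $\varepsilon\to0$ for each integer $R$. Almost surely, for every integer $R\ge1$, the alternative proved in Theorem 4.1 holds with some finite $\kappa$. Taking $R$ large and arguing as in (a) gives all assertions but the last.

For the last, let $J=\{j:x_j^*=0\}$. Strict complementarity, convergence and (1) give $x_j=O(1-\mu)$ for $j\in J$ and $y_j=O(1-\mu)$ for $j\notin J$. Replace these components by zero, and call the resulting pair $(\tilde x,\tilde y)$. Then $\tilde x^T\tilde y=0$ and $F(\tilde x)-\tilde y=O(1-\mu)$. By (3), $\tilde x-x^*=O(1-\mu)$, and the same follows for $x-x^*$. □

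An error bound also yields linear convergence of projection methods, as in Tseng [19]. Suppose that $F$ is $L$-Lipschitz on $R^n_+$. Korpelevich's extragradient method [12] is
$$v^0=0,\qquad\bar v^k=\Big[v^k-\frac{F(v^k)}{2L}\Big]_+,\qquad v^{k+1}=\Big[v^k-\frac{F(\bar v^k)}{2L}\Big]_+.$$

**Corollary 4.1.** *In the setting of Theorem 4.1, the following holds with probability at least $1-\varepsilon$. Suppose that $F$ is $L$-Lipschitz on $R^n_+$, has no zero in $\Omega_{7R}$, and that NCP($F$) has a solution with $\|x^*\|\le R/4$. Put $\nu=\min_{\Omega_R}\|F\|$. Then*
$$\|v^k-x^*\|^2\le\left(1-\frac3{4(1+3\kappa L/\nu)^2}\right)^k\|x^*\|^2.$$

*Proof.* The two projection inequalities, together with $F(\bar v^k)^T(\bar v^k-x^*)\ge0$ from (4), give
$$\begin{aligned}\|v^{k+1}-x^*\|^2&\le\|v^k-x^*\|^2-\|v^k-\bar v^k\|^2-\|v^{k+1}-\bar v^k\|^2\\&\qquad+L^{-1}(F(v^k)-F(\bar v^k))^T(v^{k+1}-\bar v^k)\\&\le\|v^k-x^*\|^2-\tfrac34\|v^k-\bar v^k\|^2.\end{aligned}$$
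In particular $\|\bar v^k\|\le4\|x^*\|\le R$.

The vector $y=F(v^k)+2L(\bar v^k-v^k)$ is nonnegative and orthogonal to $\bar v^k$. It satisfies $\|F(\bar v^k)-y\|\le3L\|v^k-\bar v^k\|$. Hence (3) gives
$$\|v^k-x^*\|\le(1+3\kappa L/\nu)\|v^k-\bar v^k\|.$$
Substituting this into the preceding inequality proves the result. □

We finally show that, without Lipschitz continuity, the exponent $1/2$ in Theorem 4.2 cannot be raised.

**Theorem 4.3.** *There are a continuous quasi-monotone $f:R^2\to R^2$ without zeros and a number $\sigma_0>0$ with the following property. For all $E,q$ with entries in $[-\sigma_0,\sigma_0]$, NCP($F$) has a unique solution $x^*$, and for every starting point and every $\alpha>1/2$,*
$$\limsup_{\mu\to1}\ \sup_{(x,y)\in\mathcal T(\mu)}\frac{\|x-x^*\|}{(1-\mu)^\alpha}=\infty.$$

*Proof.* We use a series of Weierstrass type. Put $\omega_k=2^{k^2}$ and
$$\psi(r,z)=\sum_{k\ge1}2^{-k-1}\omega_k^{-2}\sin(\omega_kz+\omega_k^2r),\qquad g(r,z)=r-\tfrac12(z-2)^2+\psi(r,z).$$
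The series for $\psi_r$, $\psi_z$ and $\psi_{zz}$ converge uniformly, and
$$\tfrac12\le g_r\le\tfrac32,\qquad-\tfrac32\le g_{zz}\le-\tfrac12,\qquad|\psi_z|\le\tfrac14.$$
The equation $g(u(z,w),z)=w$ defines a $C^1$ function $u$ on $R^2$. Its sublevel sets $\{w\le g(r,z)\}$ are strictly convex. Hence
$$f=\nabla u=(-g_z,1)^T/g_r$$
is continuous and quasi-monotone, and has no zero. We have $F=\nabla\tilde u$, where $\tilde u(x)=u(G^{-1}(x+q))$.

Let $\sigma_0$ be small. In the coordinates $(z,w)=G^{-1}(x+q)$, the line $x_2=0$ has the form $w=az+b$ with $a$ and $b$ small, and the orthant lies above it. The function $u$ attains a minimum $r^*$ on this line. At the minimizer, $g_z(r^*,z^*)=a$, so $|z^*-2|\le1/2$. The corresponding point $x^*$ has $x_1^*>0$, $F_1(x^*)=0$ and $F_2(x^*)>0$, so it solves NCP($F$).

By strict convexity, the set $\{\tilde u\le r^*\}$ meets the orthant only at $x^*$. Every solution minimizes $\tilde u$ on the orthant, by (4). So $x^*$ is the only solution.

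Fix a starting point, and let $0<\tau<\tilde u(x^0)-r^*$. Let $x$ minimize $\Psi$ subject to $\tilde u(x)\le r^*+\tau$. The constraint is active and has a positive multiplier. Thus $x$ satisfies (11) for some $\mu\in(0,1)$.

The sets $\{x\ge0:\tilde u(x)\le r^*+\tau\}$ are compact and shrink to $x^*$, so $x\to x^*$ as $\tau\to0$. For small $\tau$,
$$\tau\ge\tilde u(x_1,x_2)-\tilde u(x_1,0)\ge\tfrac12F_2(x^*)\,x_2.$$
Now (1) gives $1-\mu=O(\tau)$, and (11) gives $F_1(x)=O(\tau)$. Since $F_1$ is a nonzero constant times $(a-g_z)/g_r$, the coordinate $z$ of $x$ satisfies
$$g_z(r^*+\tau,z)-g_z(r^*,z^*)=O(\tau).$$
Consequently,
$$\tfrac32|z-z^*|\ge|\psi_z(r^*+\tau,z^*)-\psi_z(r^*,z^*)|-O(\tau).\tag{13}$$

Choose $\tau\in(0,2\pi\omega_k^{-2}]$ so that the $k$th cosine in the series for $\psi_z$ changes by at least 1. The $k$th term then changes by at least $2^{-k-1}/\omega_k$. The earlier terms change by at most $\pi\omega_{k-1}/\omega_k^2$ in total, and the later terms by at most $1/\omega_{k+1}$. Both quantities are $O(4^{-k}/\omega_k)$.

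For large $k$, (13) therefore gives $|z-z^*|\ge2^{-k-3}/\omega_k$, while $1-\mu=O(\omega_k^{-2})$. Since $2^{-k}\omega_k^{2\alpha-1}\to\infty$, the result follows. □

## 5. Conclusions

A small random change of variables makes a continuous quasi-monotone complementarity problem well conditioned with high probability. The error bound holds on $\Omega_R$, around a solution in $\Omega_R$, provided that the mapping has no zero in $\Omega_{7R}$. Its constant is polynomial in $n$, $R$, $1/\sigma$ and $1/\varepsilon$, and is the same for all mappings.

For solvable perturbed problems without nonnegative zeros, the homotopy solution path almost surely converges with the sharp exponent $1/2$, and no properness condition is needed. These results concern the perturbed problem, and we have not optimized the powers in $\kappa$. We also have not given a method for tracking the path when the mapping is merely continuous. Theorem 4.2 says how far such a method would have to go.
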